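\documentclass{article}
\usepackage{natbib}
\usepackage{microtype}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\corrdp}{\textsf{CorrDP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ascr}{\mathcal{A}}
\newcommand{\Dscr}{\mathcal{D}}
\newcommand{\Iscr}{\mathcal{I}}
\newcommand{\Sscr}{\mathcal{S}}
\newcommand{\Uscr}{\mathcal{U}}
\newcommand{\Xscr}{\mathcal{X}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

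\begin{document}

\title{A Short Proof of Privacy for CorrDP-SGD, with a Corrected Noise Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\corrdp}-SGD algorithm of Wang, Zhang and Cummings adds less noise along features that are weakly correlated with the sensitive ones. Their main theorem asserts that it satisfies a correlation-aware form of differential privacy. We give a short proof of this guarantee that invokes no composition or amplification theorem. It rests on a weighted sensitivity bound and a moment estimate for two Gaussian mixtures. The theorem is false with the noise scale exactly as printed, so we prove it with a corrected scale, for every privacy level, batch size and number of iterations. Under the conventions of the original proof, the two scales agree up to a constant factor unless the batches are small. Counterexamples show that none of the corrections can be omitted.
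\end{abstract}

\section{Introduction}\label{sec:intro}
Differential privacy (DP, \citet{dwork2006}) protects all features of a record equally. For empirical risk minimization (ERM), this leads to DP-SGD \citep{bassily2014,abadi2016}, which perturbs all coordinates of the gradient equally. \citet{wzc2026}, henceforth WZC, introduced a relaxation called {\corrdp}, in which an insensitive feature is protected according to how much it reveals about the sensitive ones. Their algorithm, {\corrdp}-SGD, lowers the noise on the insensitive coordinates. Their main result (Theorem~3.7) states that it is $(\epsilon,\delta)$-{\corrdp}.

The original proof has four ingredients. It derives the R\'enyi divergence between Gaussians with arbitrary covariances, imports the moments accountant, divides the privacy budget among the coordinates, and passes to minibatches through an amplification theorem. We ask two questions: (1) How much of this machinery is needed? and (2) For which noise scales and batch sizes does the conclusion hold?

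\paragraph{Contributions.}
We do not prove Theorem~3.7 of WZC word for word, because in that form it is false, already in dimension one with $\epsilon=1$ and $\delta=10^{-5}$. We keep its hypotheses, its update rule and its conclusion, and correct the noise variances.
\begin{enumerate}[leftmargin=*]
\item \textbf{A Short, Self-Contained Proof:} One weighted norm replaces the separate budgets of the coordinates. With it, the case of full batches needs only a completed square and Markov's inequality. Small batches need one more elementary lemma, which replaces the amplification theorem.
\item \textbf{A Guarantee for All Parameters:} Theorem~\ref{thm:main} has explicit constants and covers every $\epsilon$, $\delta$, batch size and number of iterations. Corollary~\ref{cor:printed} recovers the noise scale of WZC up to a constant factor, under the conventions of their proof, whenever the batches are not too small.
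\item \textbf{Need for the Corrections:} Proposition~\ref{prop:counter} gives a counterexample for each change that we make. In particular, with $n$ records, $n^2$ iterations and batches of size one, no constant multiple of the printed noise suffices.
\end{enumerate}

\subsection{Related work}
\textbf{Gaussian Composition.}
Multiplying moments of the likelihood ratio and then applying Markov's inequality is the method of \citet{abadi2016}, \citet{bun2016} and \citet{mironov2017}. WZC use it too, and we write out the few lines of it that are needed. Measuring sensitivity in the norm given by the noise covariance is also standard \citep{hall2013,asi2021}. We claim neither idea. We know of no proof of the guarantee for {\corrdp}-SGD other than the original one.

\textbf{Subsampling.}
The reduction of a random batch to a two-component mixture is a known coupling \citep{balle2018,birrell2024}. The closest antecedent of our Lemma~\ref{lem:mix} is the work of \citet{wbk2019}, from which we take the binomial expansion of the likelihood ratio and the use of moments involving three densities. \citet{birrell2024} and \citet{bok2026} give sharper bounds for the Gaussian mixtures that we consider. These bounds use a single radius both for the size of the gradients and for their change between neighbors. In {\corrdp}-SGD the first can be much larger than the second, relative to the noise. Our lemma keeps the two apart, and only the change enters its bound.

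\textbf{Feature-Level Privacy.}
\citet[Proposition~3]{mahloujifar2025} showed that subsampling need not amplify privacy when some features are public, since these can disclose which records were sampled. Our counterexample for small batches carries their observation over to the last iterate of {\corrdp}-SGD.

\section{CorrDP: setup}\label{sec:setup}
We use the notation of WZC. A database $\Dscr=\{(x_j,y_j)\}_{j\in[n]}$ has feature vectors in $\Xscr\subseteq\R^m$. The indices $[m]$ are split into a sensitive set $\Sscr$ of size $m_s\ge1$ and an insensitive set $\Uscr$.

\begin{definition}[Neighbors; WZC, Assumption 3.1]\label{def:neighbor}
Two databases are neighbors if one arises from the other by replacing an entry $(x,y)$ with $(x',y)$, where $x-x'$ is supported either on $\Sscr$ (a \emph{sensitive change}) or on $\Uscr$ (an \emph{insensitive change}).
\end{definition}

\begin{definition}[{\corrdp}]\label{def:corrdp}
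Let $d$ assign a number in $[0,1]$ to each pair of neighbors, with value $1$ on sensitive changes. An algorithm $\Ascr$ is $(\epsilon,\delta)$-{\corrdp} if, for all neighbors and all events $R$,
\[
\Prob(\Ascr(\Dscr)\in R)\le e^{\epsilon/d(\Dscr,\Dscr')}\,\Prob(\Ascr(\Dscr')\in R)+\delta .
\]
Pairs with $d(\Dscr,\Dscr')=0$ are unconstrained.
\end{definition}

Our proof applies to any such $d$. Given a distribution of the features, WZC choose
\begin{equation}\label{eq:dist}
d(\Dscr,\Dscr')=\max_{\Iscr\subseteq[m]}TV\bigl(\Prob_{X^{\Sscr}|x^{\Iscr}},\Prob_{X^{\Sscr}|(x')^{\Iscr}}\bigr),
\end{equation}
and calibrate the noise to $TV(i)=\max_{x_1,x_2\in\Xscr}TV(\Prob_{X^{\Sscr}|x_1^{\Uscr}},\Prob_{X^{\Sscr}|x_2^{\Uscr}})$, which is the same for all $i\in\Uscr$.

Throughout, $\tau\in[0,1]$ denotes any upper bound for $d$ on insensitive changes. The original proof takes $\tau=TV(i)$. This is valid when $m_s=1$. Indeed, for $\Iscr\supseteq\Sscr$ the two laws in~\eqref{eq:dist} coincide, while for $\Iscr\subseteq\Uscr$ both are averages of the laws that define $TV(i)$, and total variation is jointly convex. For $m_s\ge2$, a set $\Iscr$ containing only part of $\Sscr$ can give a larger value; see Proposition~\ref{prop:counter}(d).

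\section{Privacy of \corrdp\ ERM}\label{sec:erm}
Let $\ell(\theta;(x,y))$ be a loss, differentiable in $\theta$, and let $\Theta\subseteq\R^m$ be the parameter domain. The following are Assumptions 3.2--3.4 of WZC.

\begin{assumption}[Lipschitz Loss]\label{asp:lip}
The loss is $L$-Lipschitz in $\theta$, so that $\|\nabla_\theta\ell\|_2\le L$.
\end{assumption}

\begin{assumption}[Bounded Domains]\label{asp:bound}
We have $\|x\|_2\le B$ on $\Xscr$ and $\|\theta\|_2\le D$ on $\Theta$.
\end{assumption}

\begin{assumption}[Gradient Sensitivity]\label{asp:grad}
There are constants $C_1,C_2$ such that, for all $i\in[m]$,
\[
\bigl|\bigl(\nabla_\theta\ell(\theta;(x,y))-\nabla_\theta\ell(\theta;(x',y))\bigr)_i\bigr|
\le C_1L\,|x^{(i)}-x'^{(i)}|+\frac{C_2L}{m}\sum_{j\ne i}|x^{(j)}-x'^{(j)}| .
\]
\end{assumption}

Let $\rho\in(0,1]$ be any number such that
\begin{equation}\label{eq:rho}
\|x^{\Sscr}\|_1\le B\sqrt{\rho m}\qquad\text{for all }x\in\Xscr .
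\end{equation}
This adds no assumption, since $\rho=m_s/m$ always qualifies by the Cauchy--Schwarz inequality. Call the features \emph{balanced} if $|x^{(i)}|\le B/\sqrt m$ for all $x\in\Xscr$ and $i\in[m]$. In that case $\rho=m_s^2/m^2$ qualifies.

\subsection{The algorithm and its guarantee}
Algorithm~\ref{alg:sgd} is {\corrdp}-SGD with the variances left as inputs. The choice printed in WZC is
\begin{equation}\label{eq:printed}
\sigma_i^2=\frac{(\log(1/\delta)+1)L^2T}{n^2\epsilon^2}\cdot
\begin{cases}1,& i\in\Sscr,\\ \max\{TV(i),\,m_s^2/m^2\},& i\in\Uscr.\end{cases}
\end{equation}

\begin{algorithm}[!htb]
\caption{{\corrdp}-SGD \citep{wzc2026}}\label{alg:sgd}
\begin{algorithmic}[1]
\REQUIRE Database $\Dscr$; data-independent $\theta_1$, $T$, step sizes $\alpha_t$, batch size $n_q$ and variances $\sigma_1^2,\dots,\sigma_m^2$
\FOR{$t=1,\dots,T$}
\STATE Draw a uniform subset $J_t\subseteq[n]$ of size $n_q$ and noise $b_t\sim N(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2))$.
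\STATE Set $g_t=\frac1{n_q}\sum_{j\in J_t}\nabla_\theta\ell(\theta_t;(x_j,y_j))+b_t$ and $\theta_{t+1}=\Pi_\Theta(\theta_t-\alpha_tg_t)$.
\ENDFOR
\RETURN $\theta_{T+1}$
\end{algorithmic}
\end{algorithm}

To state the corrected scale, put $q=n_q/n$, $\kappa=\min\{1/q,8\}$, $K=12\kappa^2(1+C_2^2B^2)$, and
\[
\beta=\begin{cases}0,& q\ge1/8,\\ \epsilon/(64q^2T),& q<1/8,\end{cases}
\qquad\qquad
w_i=\begin{cases}\max\{1,\beta\},& i\in\Sscr,\\ \max\{\tau,\rho,\beta\},& i\in\Uscr.\end{cases}
\]

\begin{theorem}[Privacy of {\corrdp}-SGD]\label{thm:main}
Let $\epsilon>0$, $\delta\in(0,1)$, $T\ge1$ and $1\le n_q\le n$. Under Assumptions~\ref{asp:lip}--\ref{asp:grad}, Algorithm~\ref{alg:sgd} is $(\epsilon,\delta)$-{\corrdp} whenever
\begin{equation}\label{eq:noise}
\sigma_i^2\ge K\,\frac{(\log(1/\delta)+\epsilon)L^2T}{n^2\epsilon^2}\,w_i\qquad\text{for all }i\in[m].
\end{equation}
This remains true if all the iterates are released.
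\end{theorem}

Appendix~\ref{app:main} contains the complete proof, whose idea is as follows. Divide each coordinate by $\sigma_i$, so that the noise is standard Gaussian. A sensitive change moves the insensitive block of the gradient by only $O(\sqrt\rho)$, which the weight $\rho$ absorbs. An insensitive change has squared length $O(1/d)$ in the weighted norm, which the budget $\epsilon/d$ absorbs. It remains to compare one step on the two databases. If the rescaled gradient changes by $s$, the relevant moment of the likelihood ratio is at most that of a Gaussian shift by $\kappa qs$. For small batches this comparison requires that no single gradient stand out against the noise, which the weight $\beta$ ensures.

\begin{corollary}[The Printed Scale]\label{cor:printed}
Under the same assumptions, suppose that the features are balanced and that $TV(i)$ bounds $d$ on insensitive changes. Suppose also that
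\begin{equation}\label{eq:batch}
n_q\ge n/8\qquad\text{or}\qquad\epsilon\le64\,q^2T\max\{TV(i),\,m_s^2/m^2\}.
\end{equation}
Then Algorithm~\ref{alg:sgd}, with the variances~\eqref{eq:printed} multiplied by $K\max\{1,\epsilon\}$, is $(\epsilon,\delta)$-{\corrdp}.
\end{corollary}

To see this, take $\tau=TV(i)$ and $\rho=m_s^2/m^2$, and note that~\eqref{eq:batch} gives $\beta\le\max\{\tau,\rho\}\le1$. The original proof suppresses constants, treats $\epsilon$ as a constant, takes each feature to have range $\Theta(B/\sqrt m)$, and bounds $d$ by $TV(i)$. So~\eqref{eq:batch} is the only condition of the corollary that has no counterpart there. It is the analogue of the condition $\epsilon<c_1q^2T$ in Theorem~1 of \citet{abadi2016}.

\begin{remark}[Utility]\label{rem:utility}
The noise enters the utility analysis of WZC only through $\sum_i\sigma_i^2$. If $\tau=TV(i)$ and $\rho,\beta\le m_s/m$, then $\sum_iw_i\le3m_s+\sum_{i\in\Uscr}TV(i)$. With equality in~\eqref{eq:noise}, the total variance is then at most $3K\max\{1,\epsilon\}$ times the printed one, even for unbalanced features. For $T=n^2$, the bound on $\beta$ holds once $n_q\ge\frac18\sqrt{\epsilon m/m_s}$.
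\end{remark}

\subsection{Counterexamples to the printed scale}
The scale~\eqref{eq:noise} differs from~\eqref{eq:printed} in five places: the constant $K$, the term $\epsilon$ beside $\log(1/\delta)$, and the weights $\rho$, $\tau$ and $\beta$. The next result, proved in Appendix~\ref{app:counter}, treats them in this order.

\begin{proposition}[Each Correction Is Needed]\label{prop:counter}
Run Algorithm~\ref{alg:sgd} with the variances~\eqref{eq:printed} multiplied by a constant $K_0\ge1$. In each setting below there is an instance with a linear loss, satisfying Assumptions~\ref{asp:lip}--\ref{asp:grad} with $L,B,D,C_1,C_2\le2$, for which the output is not $(\epsilon,\delta)$-{\corrdp} under the distance~\eqref{eq:dist}.
\begin{enumerate}[(a)]
\item $K_0=1$, $\epsilon=1$, $\delta=10^{-5}$, $n_q=n$, and all features are sensitive.
\item $K_0$ is arbitrary, $\epsilon$ is large, $\delta=1/4$, $n_q=n$, and all features are sensitive.
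\item $K_0$ is arbitrary, $\epsilon=1$, $\delta=1/4$, $n_q=n$, and $TV(i)$ bounds $d$ on insensitive changes.
\item $K_0$ is arbitrary, $\epsilon=1$, $\delta=1/4$, $n_q=n$, and the features are balanced.
\item $K_0$ is arbitrary, $\epsilon=1$, $\delta$ is small, $n_q=1$, $T=n^2$, the features are balanced, and $TV(i)$ bounds $d$ on insensitive changes.
\end{enumerate}
\end{proposition}

\section{Discussion}
Once the coordinates are rescaled, the privacy of {\corrdp}-SGD follows from one sensitivity bound and one moment bound. The proof uses neither convexity nor the constants $C_1$ and $D$. Four of our corrections make explicit what the original proof takes for granted. The fifth reflects a real obstruction: coordinates with little noise can reveal the batch, and then subsampling does not protect the sensitive features.

We have not optimized $K$, and the accountants cited above are better suited to numerical work. We have also shown only that $\beta$ cannot be omitted, and we do not claim that its value is the smallest possible.

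\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2016)]{abadi2016}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang.
Deep learning with differential privacy. In \emph{CCS}, 2016.

\bibitem[Asi et~al.(2021)]{asi2021}
H.~Asi, J.~Duchi, A.~Fallah, O.~Javidbakht, and K.~Talwar.
Private adaptive gradient methods for convex optimization. In \emph{ICML}, 2021.

\bibitem[Balle et~al.(2018)]{balle2018}
B.~Balle, G.~Barthe, and M.~Gaboardi.
Privacy amplification by subsampling: Tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018.

\bibitem[Balle and Wang(2018)]{ballewang2018}
B.~Balle and Y.-X. Wang.
Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In \emph{ICML}, 2018.

\bibitem[Bassily et~al.(2014)]{bassily2014}
R.~Bassily, A.~Smith, and A.~Thakurta.
Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

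\bibitem[Birrell et~al.(2024)]{birrell2024}
J.~Birrell, R.~Ebrahimi, R.~Behnia, and J.~Pacheco.
Differentially private stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees with or without replacement. arXiv:2408.10456, 2024.

\bibitem[Bok(2026)]{bok2026}
J.~Bok.
Can R\'enyi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120, 2026.

\bibitem[Bun and Steinke(2016)]{bun2016}
M.~Bun and T.~Steinke.
Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Hall et~al.(2013)]{hall2013}
R.~Hall, A.~Rinaldo, and L.~Wasserman.
Differential privacy for functions and functional data. \emph{Journal of Machine Learning Research}, 14, 2013.

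\bibitem[Mahloujifar et~al.(2025)]{mahloujifar2025}
S.~Mahloujifar, C.~Guo, G.~E. Suh, and K.~Chaudhuri.
Machine learning with privacy for protected attributes. arXiv:2506.19836, 2025.

\bibitem[Mironov(2017)]{mironov2017}
I.~Mironov.
R\'enyi differential privacy. In \emph{CSF}, 2017.

\bibitem[Wang et~al.(2026)]{wzc2026}
T.~Wang, L.~Zhang, and R.~Cummings.
Integrating feature correlation in differential privacy with applications in DP-ERM. arXiv:2605.03945, 2026.

\bibitem[Wang et~al.(2019)]{wbk2019}
Y.-X. Wang, B.~Balle, and S.~Kasiviswanathan.
Subsampled R\'enyi differential privacy and analytical moments accountant. In \emph{AISTATS}, 2019.

\end{thebibliography}

\appendix

\section{Proofs}
Throughout, $G$ is a standard normal variable, $\Phi$ is its distribution function, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Helper Lemmas}

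\begin{lemma}[Weighted Sensitivity]\label{lem:sens}
Let two neighbors at distance $d>0$ differ in the entries $(x,y)$ and $(x',y)$. For every $\theta$, the vector $\Delta=\nabla_\theta\ell(\theta;(x,y))-\nabla_\theta\ell(\theta;(x',y))$ satisfies
\[
\sum_{i\in[m]}\frac{\Delta_i^2}{w_i}\le\frac{4L^2(1+C_2^2B^2)}{d}.
\]
\end{lemma}

\begin{proof}
We always have $\|\Delta\|\le2L$. For an insensitive change, every $w_i$ is at least $\tau\ge d$, and the claim follows. For a sensitive change, $d=1$ and the terms with $i\in\Sscr$ sum to at most $4L^2$. For $i\in\Uscr$, Assumption~\ref{asp:grad} and~\eqref{eq:rho} give $|\Delta_i|\le2C_2LB\sqrt{\rho/m}$. Since $w_i\ge\rho$, these terms sum to at most $4C_2^2L^2B^2$.
\end{proof}

For positive densities $P,Q$, write $M_p(P,Q)=\int P^pQ^{1-p}$. Let $\varphi_a$ be the density of $N(a,I_m)$. Completing the square gives, for every real $p$,
\begin{equation}\label{eq:square}
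\varphi_a^p\,\varphi_{a'}^{1-p}=e^{p(p-1)\|a-a'\|^2/2}\,\varphi_{a'+p(a-a')},
\qquad\text{so}\qquad
M_p(\varphi_a,\varphi_{a'})=e^{p(p-1)\|a-a'\|^2/2}.
\end{equation}
The second lemma is needed only when $n_q<n/8$.

\begin{lemma}[Two Gaussian Mixtures]\label{lem:mix}
Let $p\ge2$ be an even integer, let $0<q\le1/8$, and let $\|a\|,\|a'\|\le p^{-1/2}$. Put $s=\|a-a'\|$, $P=(1-q)\varphi_0+q\varphi_a$ and $Q=(1-q)\varphi_0+q\varphi_{a'}$. Then
\[
M_p(P,Q)\le e^{p(p-1)(8qs)^2/2}.
\]
\end{lemma}

\begin{proof}
Regard $Y=P/Q-1=q(\varphi_a-\varphi_{a'})/Q$ as a random variable under $Q$. It has mean zero. The difference $\varphi_a(z)-\varphi_{a'}(z)$ is the average of the derivative $\langle z-c,a-a'\rangle\varphi_c(z)$ over $c$ in the segment from $a'$ to $a$. Let $k$ be even with $2\le k\le p$. Using $Q\ge\frac78\varphi_0$ and Jensen's inequality, and then~\eqref{eq:square}, we get
\begin{align*}
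\E Y^k&\le(8q/7)^k\max_c\int\langle z-c,a-a'\rangle^k\,\varphi_c(z)^k\varphi_0(z)^{1-k}\,\mathrm{d}z\\
&=(8q/7)^k\max_c\;e^{k(k-1)\|c\|^2/2}\;\E\bigl(sG+(k-1)\langle c,a-a'\rangle\bigr)^k\\
&\le(8q/7)^k\,e^{k/2}\,(2s\sqrt k)^k\;\le\;(4qs\sqrt k)^k .
\end{align*}
The last line uses $\|c\|\le k^{-1/2}$, $\E G^k=(k-1)!!\le k^{k/2}$, Minkowski's inequality, and $16\sqrt e/7<4$.

Since $p$ is even, convexity gives $(1-Y)^p-1+pY\ge0$. Adding this to $(1+Y)^p$ removes the odd powers of $Y$ beyond the first, so
\[
M_p(P,Q)=\E(1+Y)^p\le1+2\sum_{j=1}^{p/2}\binom p{2j}(32jq^2s^2)^j\le\sum_{j\ge0}\frac{\bigl(32p(p-1)q^2s^2\bigr)^j}{j!}.
\]
Here we used $\binom p{2j}\le(p(p-1))^j/(2j)!$ and $(2j)!\ge2j^jj!$. The series equals the claimed bound.
\end{proof}

\subsubsection{Proving Theorem~\ref{thm:main}}

\begin{proof}
Fix neighbors $\Dscr,\Dscr'$ at distance $d>0$, differing in entry $n$, say. Let $p$ be the least even integer with $p\ge1+2\log(1/\delta)/\epsilon$. Then $p\epsilon\le3(\log(1/\delta)+\epsilon)$, so~\eqref{eq:noise} gives
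\begin{equation}\label{eq:enough}
n_q^2\sigma_i^2\ge4L^2(1+C_2^2B^2)\,(\kappa q)^2\,pT\,w_i/\epsilon .
\end{equation}

\textbf{Rescaling.} Put $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ and $z_t=\Sigma^{-1}g_t$. The iterate $\theta_t$ is the same function of $z_1,\dots,z_{t-1}$ for both databases, so it suffices to prove the guarantee for $(z_1,\dots,z_T)$. Let $v_j=\Sigma^{-1}\nabla_\theta\ell(\theta_t;(x_j,y_j))/n_q$, and define $v_n'$ likewise from $\Dscr'$. Then $z_t$ is $\sum_{j\in J_t}v_j$ plus standard Gaussian noise, with $v_n'$ in place of $v_n$ under $\Dscr'$. By Lemma~\ref{lem:sens} and~\eqref{eq:enough},
\begin{equation}\label{eq:shift}
(\kappa q)^2\,\|v_n-v_n'\|^2\le\frac{\epsilon}{pTd}.
\end{equation}

\textbf{One step.} We condition on some of the sampling randomness, specified below, and let $P_t,Q_t$ be the resulting densities of $z_t$ given $z_1,\dots,z_{t-1}$ under $\Dscr,\Dscr'$. We claim that
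\begin{equation}\label{eq:step}
M_p(P_t,Q_t)\le e^{(p-1)\epsilon/(2Td)}.
\end{equation}
If $q\ge1/8$, condition on all the batches. Then $P_t,Q_t$ are Gaussians with identity covariance whose means differ by $0$ or $v_n-v_n'$. As $\kappa q=1$, the claim follows from~\eqref{eq:square} and~\eqref{eq:shift}.

If $q<1/8$, generate each batch by drawing a uniform $n_q$-subset of $[n-1]$, marking a uniform element $j$ of it, and replacing $j$ by $n$ with probability $q$. The result is a uniform $n_q$-subset of $[n]$. Condition on all the initial subsets and marks. Up to a common translation, $P_t,Q_t$ are the mixtures of Lemma~\ref{lem:mix} with $a=v_n-v_j$ and $a'=v_n'-v_j$. Since $\kappa=8$ and $w_i\ge\beta$, \eqref{eq:enough} gives $n_q^2\sigma_i^2\ge4L^2p$, whence $\|a\|,\|a'\|\le p^{-1/2}$. The claim follows from the lemma and~\eqref{eq:shift}.

\textbf{All steps.} Let $P=\prod_tP_t$ and $Q=\prod_tQ_t$. Integrating out $z_T,\dots,z_1$ in turn and using~\eqref{eq:step} gives $M_p(P,Q)\le e^{(p-1)\epsilon/(2d)}$. For any event $R$, Markov's inequality for $(P/Q)^{p-1}$ yields
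\[
P(R)-e^{\epsilon/d}Q(R)\le P\bigl(P/Q>e^{\epsilon/d}\bigr)\le e^{-(p-1)\epsilon/d}M_p(P,Q)\le e^{-(p-1)\epsilon/(2d)}\le\delta,
\]
because $d\le1$. The randomness on which we conditioned has the same law for both databases, and averaging over it completes the proof.
\end{proof}

\begin{remark}[Two Variants]
If each record joins the batch independently with probability $q$, and the sum is still divided by $n_q$, the same proof applies. For $q<1/8$, condition on the other records' membership and take $a=v_n$, $a'=v_n'$.

Suppose instead that an insensitive change affects only one feature, as in Remark~3.8 of WZC. Take $\rho=m_s/m$, or $\rho=m_s^2/m^2$ for balanced features. Then $\tau$ may be replaced in $w_j$ by a bound $\tau_j$ for $d$ on changes of feature $j$. Indeed, in Lemma~\ref{lem:sens} the changed coordinate contributes at most $4L^2/d$. Since $|x^{(j)}|\le B\sqrt{\rho m}$ on $\Xscr$, the other coordinates contribute at most $4C_2^2L^2B^2$, as before.
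\end{remark}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
In all five examples $\Theta$ is the unit ball, $\theta_1=0$ and $B=C_1=C_2=1$. Write $\lambda=\log(1/\delta)+1$. In (a)--(d) take $T=L=\alpha_1=1$, so that the output $\theta_2$ is a positive multiple of $-g_1$.

\textbf{(a)} Let $m=1$, $\Xscr=\{\pm1\}$, $\ell=-\theta x$ and $n=7$. Then $-7g_1\sim N(\sum_jx_j,\lambda)$, where $\lambda=12.51\ldots$. Take neighbors whose sums are $-5$ and $-7$. The event $\theta_2>0$ has probabilities $\Phi(-5/\sqrt\lambda)>0.078$ and $\Phi(-7/\sqrt\lambda)<0.024$, respectively, and $0.078>0.024\,e+10^{-5}$.

\textbf{(b)} Take the same domain and loss with $n=1$. The event $\theta_2>0$ has probability at least $1/2$ when $x=1$, and at most $\exp(-\epsilon^2/(2K_0\lambda))=o(e^{-\epsilon})$ when $x=-1$. This is the known failure of the classical Gaussian calibration for large $\epsilon$ \citep{ballewang2018}.

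\textbf{(c)} Let $n=1$, $\Sscr=\{1\}$, $\Xscr=\{(\pm1,0,\dots,0)\}$ and $\ell=-x^{(1)}m^{-1}\sum_{i\ge2}\theta^{(i)}$. The insensitive features are constant, so $TV(i)=0$. The sum of the insensitive coordinates of $-g_1$ has mean $x^{(1)}(m-1)/m$ and variance at most $K_0\lambda/m$. As $m\to\infty$, its sign, which is visible in the output, equals $x^{(1)}$ with probability tending to one. This contradicts the guarantee for a change of $x^{(1)}$.

\textbf{(d)} Let $n=1$, $\Sscr=\{1,2\}$, $\ell=-\theta^\top x$ and $X=m^{-1/2}(A,V,W,\dots,W)$, where $A,V,W\in\{\pm1\}$. Here $A$ and $W$ are independent, $W$ is uniform, and $\Prob(A=1)=8/m^2$. Given $A$ and $W$, let $V=W$ with probability $3/4$ if $A=1$, and with probability $1/2$ otherwise. Then $TV(i)=4/m^2$.

Consider the two entries with $A=V=1$. Taking $\Iscr=\{1,3\}$ in~\eqref{eq:dist} shows that $d\ge1/2$, so the factor allowed by Definition~\ref{def:corrdp} is at most $e^2$. The sum of the insensitive coordinates of $-g_1$ has mean $W(m-2)/\sqrt m$ and variance at most $4K_0\lambda/m$. Its sign therefore distinguishes the two entries with probability tending to one.

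\textbf{(e)} Fix $n\ge4\sqrt{K_0}$. Let $\Sscr=\{1\}$, $\Xscr=\{0,(m^{-1/2},0,\dots,0)\}$, $y\in\{0,1\}$, and
\[
\ell(\theta;(x,y))=-y\,\theta^{(2)}-\frac{x^{(1)}}{m}\sum_{i\ge3}\theta^{(i)} .
\]
We take $L=2$ and have $TV(i)=0$. Each insensitive coordinate thus receives noise of variance $\nu/m^2$, where $\nu=4K_0\lambda$. Let the first $n-1$ entries be $(0,0)$. The last has $y=1$, with $x^{(1)}=m^{-1/2}$ in $\Dscr$ and $x^{(1)}=0$ in $\Dscr'$. It is sampled $H\sim\operatorname{Bin}(T,1/n)$ times.

Choose a constant step size $\alpha$ so small that, with probability at least $1-1/m$ under either database, the projection never acts. On that event $\theta_{T+1}=-\alpha\sum_tg_t$. As $m\to\infty$ with $n$ and $\delta$ fixed, the pair
\[
(Z_1,Z_2)=\frac1\alpha\Bigl(\theta_{T+1}^{(2)},\ \sqrt m\sum_{i\ge3}\theta_{T+1}^{(i)}\Bigr)
\]
therefore converges in law to $(H,H+\sqrt{T\nu}\,G)$ under $\Dscr$ and to $(H,\sqrt{T\nu}\,G)$ under $\Dscr'$, with $G$ independent of $H$.

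Let $\pi$ and $\pi'$ be the limiting probabilities of the event $\{Z_1>T-\frac12,\ Z_2>T+2\nu\}$. At any $z>T+2\nu$, the density of $N(T,T\nu)$ exceeds that of $N(0,T\nu)$ by the factor $e^{(z-T/2)/\nu}\ge e^2$. Hence $\pi'\le e^{-2}\pi$, and
\[
\pi-e\pi'\ge\tfrac12\pi=\tfrac12\,n^{-T}\,\Phi(-2\sqrt\nu/n)\ge\tfrac12\,n^{-T}\,\Phi(-\sqrt\lambda).
\]
As $\delta\to0$ with $n$ fixed, the right side is $\delta^{1/2+o(1)}$, which exceeds $\delta$. The guarantee therefore fails if we first take $\delta$ small and then $m$ large.
\end{proof}

\end{document}
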